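\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator*{\Avg}{Avg}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\softmax}{softmax}
\newcommand{\NC}{\ensuremath{\mathcal{NC}}}
\newcommand{\Lreg}{\mathcal{L}_{\mathrm{reg}}}
\newcommand{\Lce}{\mathcal{L}_{\mathrm{CE}}}
\newcommand{\mreg}{m_{\mathrm{reg}}}
\newcommand{\intra}{\mathit{intra}}
\newcommand{\inter}{\mathit{inter}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Neural Collapse under Batch Normalization and Weight Decay:\\ A Short Proof from a Loss Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural Collapse (\NC) is the tendency of the last-layer features of a trained classifier to gather, class by class, at the vertices of a regular simplex. A theorem of Pan and Cao bounds the deviation from \NC{} when the last layer has batch normalization (BN) and weight decay (WD) and the loss is within $\epsilon$ of optimal. We give a short, self-contained proof. The excess loss is exactly an average Kullback--Leibler divergence from smoothed labels plus a sum of squares, and the theorem follows from this identity by one scalar estimate and the triangle inequality. The same argument covers every class, replaces a constant exponential in the number of classes by a polynomial one, and improves the rates $\epsilon^{1/2}$ and $\epsilon^{1/6}$ to the optimal $\epsilon$ and $\epsilon^{1/2}$.
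\end{abstract}

\section{Introduction}

Deep classifiers of very different designs end their training with similar last layers. \citet{papyan} named the common pattern Neural Collapse and described it by four properties. \textbf{NC1} \textit{(Variability Collapse)}: the features of a class coincide. \textbf{NC2} \textit{(Simplex ETF)}: the centered class means form a regular simplex, also called a simplex equiangular tight frame. \textbf{NC3} \textit{(Self-Duality)}: each classifier vector points along its class mean. \textbf{NC4} \textit{(Nearest Class Center)}: the predicted class is the one with the closest mean.

Since training stops short of an exact minimizer, one wants to know how much of this geometry a small loss gap forces. \citet{pancao} gave quantitative bounds for cross-entropy (CE) loss with last-layer BN and WD. Their proof follows the slack through a chain of Jensen inequalities, discards exceptional classes along the way, and converts the outcome into angles with separate H\"older and Chebyshev arguments. We ask two questions:
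\begin{enumerate}
\item Can the slack be computed exactly, in one step?
\item How much of the bound can then be read off directly?
\end{enumerate}

\subsection{Main Results}

The loss gap has a closed form (Lemma~\ref{lem:id}). It charges each sample for the divergence between a fixed smoothed label and its prediction, and for the squared distance between its feature and its rescaled classifier vector. The first charge determines the inner products of weights with features. The second lets us exchange weights for features. Together they determine all the angles.

\begin{theorem}[Informal version of Theorem~\ref{thm:all}]
Consider the layer-peeled model with $C$ classes, BN, and WD parameter $\lambda\le\sqrt C/(C+1)$. If the regularized loss is within $\epsilon$ of its minimum, then for all classes $c\ne c'$:
\begin{enumerate}
\item (NC1, NC3) The average cosine similarity within class $c$, and the cosine similarity of its mean and its centered weight, are at least $1-O(C^{3/2}\epsilon/\lambda)$.
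\item (NC2) The average cosine similarity between $c$ and $c'$ is $-\frac1{C-1}\pm O\big(\sqrt{C^{3/2}\epsilon/\lambda}\big)$.
\end{enumerate}
\end{theorem}

This paper contributes the following.
\begin{itemize}
\item \textbf{A Short Proof.} We prove the main theorem of \citet{pancao}, with its stated constants and for the whole range $\lambda<1/\sqrt C$ (Theorem~\ref{thm:pc}). No earlier result on \NC{} is used.
\item \textbf{Sharper Bounds from the Same Argument.} The original errors are $(C/\lambda)^{O(C)}\epsilon^{1/2}$ and $(C/\lambda)^{O(C)}\epsilon^{1/6}$, for most classes. Ours have no exceptional classes and have the best possible exponents in $\epsilon$.
\end{itemize}

\subsection{Related Work}

\textbf{Neural Collapse at the Optimum.} Treating the features as free variables goes back to \citet{mixon} and \citet{fang}. For CE loss the exact minimizers were identified by \citet{lu}, \citet{fang} and \citet{zhu}, among others; see \citet{guo} for closed forms that also allow label smoothing. The closest precursor of our argument is that of \citet{zhu}, who bound CE below by an affine function of the logits (Lemma~B.5 in the arXiv version) and balance that function against the penalty by the AM--GM inequality. Lemma~\ref{lem:id} is this argument with both remainders kept in closed form.

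\textbf{Neural Collapse near the Optimum.} The theorem we reprove is due to \citet{pancao}. So are two observations that we rederive in the setup: BN turns WD into a penalty on feature norms, and average cosines are inner products of averaged unit vectors. \citet{wang} bound the distance to the optimal set by the gradient norm. \citet{sukenik} show by compactness that near-minimizers of a layer-normalized model approach the minimizers, and apply this to deep ResNets and transformers. We know of no proof of the bounds of Pan and Cao other than their own, which Appendix~\ref{app:cmp} compares with ours.

\textbf{Entropy and Label Smoothing.} Writing log-sum-exp as a linear term plus an entropy plus a divergence is the classical Gibbs variational principle. Smoothed labels were introduced as a training technique by \citet{szegedy}. Here they occur only in the analysis, and the training labels are one-hot.

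\section{Theoretical Results}

\subsection{Problem Setup and Notations}

\paragraph{Classifier with CE Loss.} There are $C\ge3$ classes with $N\ge1$ samples each. Sample $i$ of class $c$ has feature $h_{c,i}\in\R^d$ and one-hot label $y_c\in\R^C$. We assume $d\ge C-1$, so that a simplex fits; \citet{pancao} derive their main theorem from a result that assumes $d\ge C$. The last layer $W\in\R^{C\times d}$ has rows $w_c$ and no bias. Writing $\Avg$ for a uniform average and superscripts for coordinates, put
\[
\tilde w=\Avg_c w_c,\qquad \dot w_c=w_c-\tilde w,\qquad \tilde h_c=\Avg_i h_{c,i},\qquad p_{c,i}=\softmax(Wh_{c,i}).
\]
The loss of a sample is $\Lce(Wh_{c,i},y_c)=-\log p_{c,i}^{(c)}$. For positive probability vectors, $\KL(q\|p)=\sum_k q^{(k)}\log(q^{(k)}/p^{(k)})$.

\paragraph{BN and WD.} The features leave a bias-free BN layer with scale $\gamma\in\R^d$. By definition, their $j$th coordinate has mean $0$ and mean square $(\gamma^{(j)})^2$ on every batch. Hence $\Avg_{c,i}h_{c,i}=0$ and $\Avg_{c,i}\|h_{c,i}\|^2=\|\gamma\|^2$. WD adds $\frac\lambda2(\|\gamma\|^2+\|W\|_F^2)$ to the loss, where $0<\lambda<1/\sqrt C$. The regularized loss is therefore
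\begin{equation}\label{eq:loss}
\Lreg=\Avg_{c,i}\Lce(Wh_{c,i},y_c)+\frac\lambda2\Big(\Avg_{c,i}\|h_{c,i}\|^2+\|W\|_F^2\Big).
\end{equation}
In the layer-peeled model the input to BN is free. Every centered family of features is a full-batch BN output: let $\gamma^{(j)}$ be the standard deviation of its $j$th coordinate, and feed in that coordinate, or any nonconstant input if $\gamma^{(j)}=0$. The optimal loss $\mreg$ is thus the minimum of \eqref{eq:loss} over all $W$ and all centered features.

\paragraph{Smoothed Labels.} Define
\[
a=\frac{\lambda}{\sqrt C}\in\Big(0,\frac1C\Big),\qquad q_c=(1-Ca)\,y_c+a\one,\qquad T=\log\Big(\frac1a-C+1\Big)>0 .
\]
Then $q_c=\softmax(Ty_c)$, and every entry of $q_c$ is at least $a$. Let $m=-\sum_kq_c^{(k)}\log q_c^{(k)}$ be its entropy, which does not depend on $c$.

\subsection{Cosine Similarity Measure of Neural Collapse}

Let $\bar x=x/\|x\|$ and $\cos_\angle(x,x')=\ip{\bar x}{\bar x'}$. If $x=0$, any fixed unit vector may serve as $\bar x$. The features are already centered, so with $\mu_c=\Avg_i\bar h_{c,i}$ the intra-class and inter-class similarities are
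\[
\intra_c=\Avg_{i,j}\cos_\angle(h_{c,i},h_{c,j})=\|\mu_c\|^2,\qquad
\inter_{c,c'}=\Avg_{i,j}\cos_\angle(h_{c,i},h_{c',j})=\ip{\mu_c}{\mu_{c'}} .
\]
Under exact collapse, $\intra_c=1$ (NC1), $\inter_{c,c'}=-\frac1{C-1}$ for $c\ne c'$ (NC2), and $\cos_\angle(\dot w_c,\tilde h_c)=1$ (NC3).

\subsection{Main Results}

We begin with the bounds in the form the proof produces them. They involve a single constant,
\[
K=\frac{5C^{3/2}}{\lambda\tau^2}=\frac{5C}{a\tau^2}>1,\qquad\text{where }\tau=\min\{1,T\}.
\]

\begin{theorem}[\NC{} proximity for every class]\label{thm:all}
If $\Lreg\le\mreg+\epsilon$, then for all $c\ne c'$,
\[
\intra_c\ge1-9K\epsilon,\qquad
\cos_\angle(\dot w_c,\tilde h_c)\ge1-9K\epsilon,\qquad
\Big|\inter_{c,c'}+\frac1{C-1}\Big|\le7\sqrt{K\epsilon}.
\]
\end{theorem}

The proof rests on the following identity, whose terms on the right are all nonnegative.

\begin{lemma}[Loss identity]\label{lem:id}
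For all weights and features,
\begin{equation}\label{eq:id}
\Lreg-m=\Avg_{c,i}\Big[\KL(q_c\|p_{c,i})+\frac\lambda2\big\|h_{c,i}-\sqrt C\,\dot w_c\big\|^2\Big]+\frac{\lambda C}2\|\tilde w\|^2 .
\end{equation}
Moreover, $\mreg=m$.
\end{lemma}

The reason is that smoothing the label changes CE by a multiple of $\ip{\dot w_c}{h_{c,i}}$. Our choice of $a$ makes this exactly the cross term that completes the WD penalty to a square.

Comparing constants now gives the theorem of Pan and Cao.

\begin{theorem}[Theorem 2.2 of \citealp{pancao}, with explicit hypotheses]\label{thm:pc}
Let $0<\delta<1$, $\kappa>0$ and $\rho=(Ce/\lambda)^{\kappa C}$. Suppose that $\Lreg\le\mreg+\epsilon$ and that one of the following holds:
\begin{enumerate}
\item[(a)] $\epsilon\le(1-\delta)/(11K^2)$;
\item[(b)] $\kappa\ge1$, $\lambda\le\sqrt C/(C+1)$ and $\delta\le1-1/C$, with no restriction on $\epsilon$.
\end{enumerate}
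Then for all classes and pairs $c\ne c'$, and in particular for a $1-\delta$ fraction of them,
\begin{align}
\intra_c&\ge1-\frac{C-1}C\sqrt{\frac{128\rho\epsilon(1-\delta)}\delta},\label{eq:pc1}\\
\cos_\angle(\dot w_c,\tilde h_c)&\ge1-2\sqrt{\frac{2\rho\epsilon(1-\delta)}\delta},\label{eq:pc3}\\
\inter_{c,c'}&\le-\frac1{C-1}+\frac{C\rho}{C-1}\sqrt{\frac{2\epsilon}\delta}
+4\Big(\rho\sqrt{\frac{2\epsilon}\delta}\Big)^{1/3}+\Big(\rho\sqrt{\frac{2\epsilon}\delta}\Big)^{1/2}.\label{eq:pc2}
\end{align}
\end{theorem}

The original statement takes $\epsilon$ small, with $\epsilon<\lambda$ and $\epsilon/\delta\ll1$, and specifies neither the threshold nor the constant $\kappa$. Case (a) supplies a threshold for every admissible $\lambda$, $\delta$ and $\kappa$. Case (b) shows that for $\kappa=1$ no threshold is needed except near the endpoints $\lambda=1/\sqrt C$ and $\delta=1$. At each of these endpoints any valid threshold must tend to zero (Appendix~\ref{app:rem}).

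\subsection{Conclusion}

With last-layer BN, minimizing CE plus WD amounts to fitting labels smoothed by $\sqrt C\lambda$, pulling each feature toward its rescaled classifier vector, and centering the classifier. A small loss gap makes all three errors small, and this forces approximate \NC{} however the network was trained.

\section{Limitations and Future Work}
\begin{itemize}
\item As in the original theorem, the classes are balanced, there are no biases, and the gap is measured from the layer-peeled optimum. We do not show that a given network or optimizer reaches a small gap.
\item The exponents of $\epsilon$ in Theorem~\ref{thm:all} are optimal (Appendix~\ref{app:rem}), but we have not determined the best dependence on $C$ and $\lambda$.
\end{itemize}

\begin{thebibliography}{10}
\bibitem[Fang et~al.(2021)]{fang} C.~Fang, H.~He, Q.~Long and W.~J. Su. Exploring deep neural networks via layer-peeled model: Minority collapse in imbalanced training. \emph{PNAS}, 118(43), 2021. arXiv:2101.12699.
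\bibitem[Guo et~al.(2025)]{guo} L.~Guo, G.~Andriopoulos, Z.~Zhao, Z.~Dong, S.~Ling and K.~Ross. Cross entropy versus label smoothing: A neural collapse perspective. \emph{TMLR}, 2025. arXiv:2402.03979.
\bibitem[Lu and Steinerberger(2022)]{lu} J.~Lu and S.~Steinerberger. Neural collapse under cross-entropy loss. \emph{Applied and Computational Harmonic Analysis}, 59:224--241, 2022.
\bibitem[Mixon et~al.(2020)]{mixon} D.~G. Mixon, H.~Parshall and J.~Pi. Neural collapse with unconstrained features. arXiv:2011.11619, 2020.
\bibitem[Pan and Cao(2023)]{pancao} L.~Pan and X.~Cao. Towards understanding neural collapse: The effects of batch normalization and weight decay. arXiv:2309.04644, 2023.
\bibitem[Papyan et~al.(2020)]{papyan} V.~Papyan, X.~Y. Han and D.~L. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. \emph{PNAS}, 117(40):24652--24663, 2020.
\bibitem[S\'uken\'ik et~al.(2025)]{sukenik} P.~S\'uken\'ik, C.~H. Lampert and M.~Mondelli. Neural collapse is globally optimal in deep regularized ResNets and transformers. arXiv:2505.15239, 2025.
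\bibitem[Szegedy et~al.(2016)]{szegedy} C.~Szegedy, V.~Vanhoucke, S.~Ioffe, J.~Shlens and Z.~Wojna. Rethinking the Inception architecture for computer vision. In \emph{CVPR}, 2016.
\bibitem[Wang et~al.(2022)]{wang} P.~Wang, H.~Liu, C.~Yaras, L.~Balzano and Q.~Qu. Linear convergence analysis of neural collapse with unconstrained features. In \emph{NeurIPS Workshop on Optimization for Machine Learning}, 2022.
\bibitem[Zhu et~al.(2021)]{zhu} Z.~Zhu, T.~Ding, J.~Zhou, X.~Li, C.~You, J.~Sulam and Q.~Qu. A geometric analysis of neural collapse with unconstrained features. In \emph{NeurIPS}, 2021. arXiv:2105.02375.
\end{thebibliography}

\appendix

\section{Comparison with the Original Proof}\label{app:cmp}

\begin{center}
\begin{tabular}{p{0.2\textwidth}p{0.42\textwidth}p{0.26\textwidth}}
\toprule
Task & \citet{pancao} & This work\\
\midrule
Handle WD & Reduction to a norm-constrained theorem; perturbation analysis of the optimal norm & Complete a square\\[2pt]
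Use the loss gap & Three coupled gaps; two lemmas on subset means & Identity \eqref{eq:id}; one bound on $e^x-1-x$\\[2pt]
Isolate a class & Count and intersect exceptional sets & Drop nonnegative terms\\[2pt]
Pass to cosines & A H\"older lemma; a Chebyshev lemma; an angle-difference estimate & Triangle inequality\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:id}}

\begin{proof}
Fix a sample of class $c$, with feature $h$ and prediction $p$. The vector $\log p$ differs from $Wh$ by a multiple of $\one$, and $y_c-q_c=a(Cy_c-\one)$ is orthogonal to $\one$. Hence
\[
m+\KL(q_c\|p)-\Lce(Wh,y_c)=\ip{y_c-q_c}{\log p}=a\ip{Cy_c-\one}{Wh}=\lambda\ip{\sqrt C\,\dot w_c}{h}.
\]
Also $\|W\|_F^2=\Avg_c\|\sqrt C\,\dot w_c\|^2+C\|\tilde w\|^2$. Substituting both into \eqref{eq:loss} gives \eqref{eq:id}, so $\Lreg\ge m$.

To attain $m$, note that the vectors $(T/\sqrt C)^{1/2}(y_c-\one/C)$ sum to zero and span a space of dimension $C-1\le d$. Let $w_1,\dots,w_C$ be their images under a linear isometry of this space into $\R^d$, and let $h_{c,i}=\sqrt C\,w_c$. These features are centered, $\tilde w=0$, and $Wh_{c,i}=T(y_c-\one/C)$, so $p_{c,i}=q_c$. Every term on the right of \eqref{eq:id} vanishes.
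\end{proof}

\subsection{Proof of Theorem~\ref{thm:all}}

\begin{proof}
Put $\eta=\sqrt{K\epsilon}$. Cosines lie in $[-1,1]$, so the claims are trivial if $\eta>1/2$. Assume $\eta\le1/2$. Keeping only the terms of class $c$ in \eqref{eq:id} gives
\begin{equation}\label{eq:class}
\Avg_i\KL(q_c\|p_{c,i})\le C\epsilon,\qquad
\Avg_i\|h_{c,i}-\sqrt C\,\dot w_c\|^2\le\frac{2C\epsilon}\lambda .
\end{equation}
Let $R=\big(T(C-1)/\sqrt C\big)^{1/2}$, the feature norm of the minimizer above, and rescale:
\[
u_c=\sqrt C\,\dot w_c/R,\qquad g_{c,i}=h_{c,i}/R,\qquad \tilde g_c=\tilde h_c/R .
\]
Since $C\ge3$ and $T\ge\tau^2$, the second bound in \eqref{eq:class} yields
\begin{equation}\label{eq:close}
\|\tilde g_c-u_c\|^2\le\Avg_i\|g_{c,i}-u_c\|^2\le\frac{2C^{3/2}\epsilon}{\lambda T(C-1)}\le\eta^2 .
\end{equation}

\emph{Step 1: inner products.} The function $\phi(x)=e^x-1-x$ is convex and nonnegative. It exceeds $1/e$ for $x<-1$, and Taylor's theorem gives $\phi(x)\ge x^2/2+x^3/6\ge x^2/3$ for $x\ge-1$. Since probabilities sum to one,
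\[
\KL(q\|p)=\sum_kq^{(k)}\phi\big(\log p^{(k)}-\log q^{(k)}\big).
\]
Fix $c$ and let $r=\Avg_i(\log p_{c,i}-\log q_c)\in\R^C$. By convexity, $q_c^{(k)}\ge a$ and \eqref{eq:class},
\[
\sum_k\phi(r^{(k)})\le\frac{C\epsilon}a=\frac{\tau^2\eta^2}5<\frac1e .
\]
So every $r^{(k)}\ge-1$, and therefore $\|r\|^2\le\frac35\tau^2\eta^2$.

Up to a multiple of $\one$, the vector $r$ equals $W\tilde h_c-Ty_c$. Pair it with $y_k-\one/C$, which is orthogonal to $\one$ and has squared norm $(C-1)/C$:
\[
\Big|\ip{\dot w_k}{\tilde h_c}-T\Big(y_c^{(k)}-\frac1C\Big)\Big|\le\sqrt{\frac{C-1}C}\,\|r\| .
\]
Divide by $T(C-1)/C=R^2/\sqrt C$. The right side becomes at most $\sqrt{3/2}\,\|r\|/T\le\eta$, so
\begin{equation}\label{eq:gram}
|\ip{u_c}{\tilde g_c}-1|\le\eta,\qquad
\Big|\ip{u_{c'}}{\tilde g_c}+\frac1{C-1}\Big|\le\eta\quad(c'\ne c).
\end{equation}

\emph{Step 2: lengths.} By \eqref{eq:close} and \eqref{eq:gram},
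\[
\big|\|u_c\|^2-1\big|\le|\ip{u_c}{u_c-\tilde g_c}|+|\ip{u_c}{\tilde g_c}-1|\le\eta(\|u_c\|+1),
\]
so $\big|\|u_c\|-1\big|\le\eta$. Normalizing $g_{c,i}$ therefore moves it by
\[
\|\bar h_{c,i}-g_{c,i}\|=\big|1-\|g_{c,i}\|\big|\le\eta+\|g_{c,i}-u_c\| .
\]
The triangle inequality for root mean squares and \eqref{eq:close} now give
\begin{equation}\label{eq:unit}
\Avg_i\|\bar h_{c,i}-g_{c,i}\|^2\le(2\eta)^2,\qquad
\Avg_i\|\bar h_{c,i}-u_c\|^2\le(3\eta)^2 .
\end{equation}
In particular, $\|\mu_c-\tilde g_c\|\le2\eta$ and $\|\mu_c-u_c\|\le3\eta$.

\emph{Step 3: cosines.} (NC1) The mean minimizes the average squared distance, so by \eqref{eq:unit},
\[
1-\intra_c=1-\|\mu_c\|^2=\Avg_i\|\bar h_{c,i}-\mu_c\|^2\le9\eta^2 .
\]
(NC2) Since $\|\mu_c\|\le1$ and $\|u_{c'}\|\le3/2$,
\[
\big|\inter_{c,c'}-\ip{u_{c'}}{\tilde g_c}\big|
=\big|\ip{\mu_{c'}-u_{c'}}{\mu_c}+\ip{u_{c'}}{\mu_c-\tilde g_c}\big|\le6\eta .
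\]
With \eqref{eq:gram}, this gives $|\inter_{c,c'}+\frac1{C-1}|\le7\eta$.

\noindent(NC3) By \eqref{eq:gram}, $2\|u_c\|\|\tilde g_c\|\ge2(1-\eta)\ge1$. Hence
\[
1-\cos_\angle(\dot w_c,\tilde h_c)\le2\|u_c\|\|\tilde g_c\|-2\ip{u_c}{\tilde g_c}\le\|u_c-\tilde g_c\|^2\le\eta^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pc}}

\begin{proof}
Let $A=\sqrt{8\rho\epsilon(1-\delta)/\delta}$. The error allowed in \eqref{eq:pc3} is $A$, and the error allowed in \eqref{eq:pc1} is $4\frac{C-1}CA\ge A$. Since $\rho\ge1$, the error allowed in \eqref{eq:pc2} is at least $\rho\sqrt\epsilon+4\epsilon^{1/6}$. By Theorem~\ref{thm:all}, and because cosines are at least $-1$, it suffices to check that
\[
\min\{2,9K\epsilon\}\le A\qquad\text{and}\qquad7\sqrt{K\epsilon}\le\rho\sqrt\epsilon+4\epsilon^{1/6}.
\]

In case (a) we have $K^2\epsilon\le(1-\delta)/11$ and $\epsilon<1$, so
\[
9K\epsilon\le\sqrt{\tfrac{81}{11}(1-\delta)\epsilon}\le A,\qquad
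7\sqrt{K\epsilon}\le7(\epsilon/11)^{1/4}\le4\epsilon^{1/6}.
\]

In case (b) we have $T\ge\log2$, so $K\le11C^{3/2}/\lambda$. As $\lambda^{-2}>C\ge3$, it follows that $\rho\ge(Ce/\lambda)^3\ge20C^4/\lambda\ge9CK$. Together with $(1-\delta)/\delta\ge1/C$, this gives
\[
\min\{2,9K\epsilon\}\le\sqrt{18K\epsilon}\le A,\qquad7\sqrt{K\epsilon}\le\rho\sqrt\epsilon .\qedhere
\]
\end{proof}

\section{Additional Remarks}\label{app:rem}

The proofs above do not depend on these remarks. Each starts from the minimizer built in the proof of Lemma~\ref{lem:id}, whose class-$c$ feature we call $v_c$.

\paragraph{The Threshold Must Depend on $\lambda$ and $\delta$.} Fix $C$, $\kappa$ and $\delta$, and replace $W$ by $-W$, so that $\cos_\angle(\dot w_c,\tilde h_c)=-1$ for every $c$. As $\lambda\uparrow1/\sqrt C$ we have $T\to0$, so both $\Lreg$ and $\mreg$ tend to $\log C$. The gap tends to zero while $\rho$ stays bounded, and \eqref{eq:pc3} eventually fails for every class.

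Next fix $\lambda$, and instead apply to the rows of $W$ a small rotation that fixes none of them. The gap is as small as we like, and all $C$ cosines are below $1$. The right side of \eqref{eq:pc3} tends to $1$ as $\delta\uparrow1$, so again \eqref{eq:pc3} eventually fails for every class.

\paragraph{The Exponents Are Optimal.} Fix $C$, $N$ and $\lambda$. The loss \eqref{eq:loss} is smooth, so moving a distance $O(t)$ from the minimizer costs $\epsilon=O(t^2)$. Replace the features of classes $1$ and $2$ by $v_1+tv_2$ and $(1-t)v_2$, which keeps them centered. Since $C\ge3$, the vectors $v_1$ and $v_2$ are not parallel, so class $1$ turns toward $v_2$ by an angle $\Theta(t)$. Thus $\inter_{1,2}+\frac1{C-1}=\Theta(t)$ and $1-\cos_\angle(\dot w_1,\tilde h_1)=\Theta(t^2)$. If $N\ge2$, replacing just two features of class $1$ by $v_1\pm tv_2$ gives $1-\intra_1=\Theta(t^2)$.

\paragraph{Bounded Norms.} Theorem 2.1 of \citet{pancao} concerns the constraints $\Avg_{c,i}\|h_{c,i}\|^2\le\alpha^2$ and $\|W\|_F^2\le C\beta^2$, with average CE loss at most $\log(1+(C-1)e^{-T})+\epsilon$, where $T=\frac C{C-1}\alpha\beta$. Choose $\lambda=\sqrt C/(e^T+C-1)$, which corresponds to this $T$. Scale the features and weights by reciprocal factors so that both norm bounds equal $\sqrt C\alpha\beta=R^2$. This changes no logit and no cosine. The minimizer meets both bounds with equality and has CE loss $\log(1+(C-1)e^{-T})$, so the given configuration has $\Lreg\le m+\epsilon$. The proof of Theorem~\ref{thm:all} does not use centering. Its bounds therefore hold here too, for cosines measured from the origin, with $K=5C(e^T+C-1)/\tau^2$.

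\end{document}
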